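# The Minimax Regret of Bandit Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal regret rate for controlling a known linear system from bandit feedback when both the disturbances and the convex costs are adversarial. The rate is $T^{2/3}$ for Lipschitz costs, $T^{3/5}$ when the costs are smooth or strongly convex, and $\sqrt T$ when they are both. These are the corners of a single formula that covers every degree of uniform convexity and Hölder smoothness. The rates are attained in polynomial time under partial observation. Except for smooth costs with little curvature, they are also attained when the dynamics are unknown. Our algorithm explores through slow, time-symmetric changes of its policy, chosen by a bandit method whose guarantee is stronger than low regret.

## 1 Introduction

This paper concerns online control from bandit feedback. A learner drives a stable linear system
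$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,$$
where $w_t$ and $e_t$ are arbitrary bounded disturbances. At each step it observes $y_t$, picks $u_t$, and pays $c_t(y_t,u_t)$ for an adversarially chosen convex function $c_t$. This one number is all it learns about $c_t$. Its regret is measured against the best policy in hindsight from a class that captures the stabilizing linear controllers.

The problem is well understood when the costs are both strongly convex and smooth. Cassel and Koren [6] obtained $\sqrt T$ regret under stochastic noise. For quadratic costs, this was extended to semi-adversarial noise [24] and then to adversarial noise [22]. Sun and Lu [23] handled adversarial noise and general strongly convex, smooth costs.

Without one of these two assumptions, the optimal rate has been open since the model was introduced [6, 12]. Those works give $T^{3/4}$ for Lipschitz costs, and $T^{2/3}$ is known for smooth costs [6, 11]. Batching [2] a $\sqrt T$-regret convex bandit algorithm [4] also gives $T^{2/3}$. To our knowledge, no algorithm was known to beat $T^{2/3}$ using only smoothness or only strong convexity.

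We settle the question for known dynamics. Suppose that the costs are uniformly convex of order $p\in[2,\infty]$ and smooth of order $q\in[1,2]$. Then the minimax regret is
$$\tilde\Theta\big(T^{(1+\nu)/(2+\nu)}\big),\qquad \nu=\frac1q-\frac1p .$$
The four classical cases are as follows, with logarithms omitted.

| Costs | $(p,q)$ | Earlier upper bound, known dynamics | This paper, known dynamics | This paper, unknown dynamics |
|---|---|---|---|---|
| Lipschitz | $(\infty,1)$ | $T^{2/3}$ | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| Smooth | $(\infty,2)$ | $T^{2/3}$ | $\Theta(T^{3/5})$ | $O(T^{2/3})$ |
| Strongly convex | $(2,1)$ | $T^{2/3}$ | $\Theta(T^{3/5})$ | $\Theta(T^{3/5})$ |
| Both | $(2,2)$ | $T^{1/2}$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |

For unknown dynamics our bounds match whenever $1/p+1/q\ge1$. The remaining range is left open. We have not optimized the polynomial dependence on the other parameters.

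**Techniques.** Our learner evaluates a policy by moving to it gradually, taking one measurement, and moving back at the same speed. The system lags behind the policy, but the lag has opposite signs on the two ramps. Since the experiment is placed at a random time, the first-order effect of the lag cancels. Smoothness bounds what remains.

To exploit uniform convexity, we design a convex bandit algorithm that competes with the *midpoint* between its own mean action and any fixed comparator. This guarantee has slack proportional to the curvature of the costs. We spend the slack on keeping the experiments small and on absorbing errors in the model.

**Related work.** Online control with adversarial disturbances was introduced in [1], and extended to unknown and partially observed systems in [13, 21]. Negative curvature terms were used to offset model error under full information in [20, 21]. Our random schedule of experiments follows [6], and slow probing signals are classical in extremum seeking [16]. As in [5], we bound the movement of a two-level learner by combining small gradient steps with an outer level that switches rarely.

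For convex bandits without memory, $\mathrm{poly}(d)\sqrt T$ regret is known [4, 10], most recently with the factor $d^{3/2}$ [3, 15]. These theorems do not supply the midpoint and movement guarantees that we need, so we give a separate algorithm. It uses one-point estimates of gradient and curvature [9, 15, 17], restarts paid for by negative regret [4, 14], and a discount on exponential weights that acts like the bonus in [8].

Our lower bound uses the multi-scale random walk of Dekel et al. [7]. Suggala et al. [22] state an $\tilde\Omega(T^{2/3})$ bound for bandit optimization with general, non-affine memory and smooth quadratic losses. We do not use that result, and Theorem 1 shows that no such bound holds for controlling a known system with smooth convex costs. In particular, the penalty $(u_t-u_{t-1})^2$ does not act as a switching cost, because a unit move spread over $\ell$ steps costs only $1/\ell$.

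## 2 Preliminaries

### 2.1 Linear systems as filters

A *filter* is a sequence of matrices $F=(F_0,F_1,\dots)$. It acts on signals by $(Fu)_t=\sum_{i\ge0}F_iu_{t-i}$, where signals vanish for $t\le0$. Products of filters denote composition. We write $\|F\|_1=\sum_i\|F_i\|$, and $\|F\|_F$ for the Frobenius norm of all the coefficients together. The Euclidean norm is $|\cdot|$.

The system can be written as
$$y=z+Gu,\qquad G_0=0,\quad G_i=CA^{i-1}B,$$
where $z$ is the output under zero input.

### 2.2 Problem setup

At each step $t=1,\dots,T$:

1. The learner observes $y_t\in\mathbb R^{d_y}$.
2. It chooses $u_t\in\mathbb R^{d_u}$.
3. It pays and observes the number $c_t(v_t)$, where $v_t=(y_t,u_t)$.

The benchmark is the class of *disturbance response policies* $u=Mz$, where $M=(M_0,\dots,M_{H-1})$ and $\|M\|_F\le R$. With $H$ logarithmic in $T$, these approximate the stabilizing linear dynamic controllers [21]. Let $M^\star$ be the best such policy and $v^\star$ its trajectory. We define
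$$\mathrm{regret}_T=\mathbb E\sum_{t=1}^T\big[c_t(v_t)-c_t(v_t^\star)\big].$$

Our assumptions are the following, with $W,R,\kappa\ge1$ and $\alpha,\gamma\in(0,1]$.

- **Oblivious adversary.** The signal $z$ and the convex costs $c_t$ are fixed in advance, and $|z_t|\le W$.
- **Stable system.** We have $\|G_i\|\le\kappa(1-\gamma)^{i-1}$. We take $H\ge\gamma^{-1}\log(\kappa T/\gamma)$, so that $\sum_{i>H}\|G_i\|\le1/T$.
- **Costs of type $(p,q)$.** Let $R_u=8RW\sqrt{Hd_u}$ and $D=3\kappa R_u/\gamma$. On the ball of radius $D$, both $c_t$ and its subgradients $\nabla c_t$ are bounded by $L$, and
$$c_t(v')\ge c_t(v)+\langle\nabla c_t(v),v'-v\rangle+\alpha|v'-v|^p,\tag{1}$$
$$|\nabla c_t(v')-\nabla c_t(v)|\le\beta|v'-v|^{q-1}.\tag{2}$$

When $p=\infty$, every term raised to the power $p$ is read as zero, and we set $\alpha=1$. Then (1) is plain convexity. When $q=1$, condition (2) always holds with $\beta=2L$.

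Outside Section 4, a *constant* is a quantity bounded by a polynomial in $d_y,d_u,\kappa,\gamma^{-1},W,R,H,L,\beta,\alpha^{-1}$, where the polynomial depends only on $p$. The notation $O(\cdot)$ hides constants. In particular, it hides powers of $\log T$.

## 3 Algorithm and Main Result

Algorithm 1 searches over the enlarged class
$$\mathcal M=\{(M_0,\dots,M_{3H}):\|M\|_F\le2R\}.$$
It calls a convex bandit routine, Algorithm 2 of Section 4. The *state* $(m,P)$ of this routine proposes the random policy $m+PU$, where $U$ has a fixed symmetric law on the unit ball. The constants $\ell_0\ge1$ and $K_1$ are specified in Appendix A.

> **Algorithm 1: Bandit control with gradual experiments**
>
> **Input:** a model $\hat G=(0,\hat G_1,\dots,\hat G_H)$, an accuracy $\zeta$, and the number $N\ge0$ of steps already played.
>
> 1. **Set** $h=5H$, $\ \ell=\lceil\ell_0\zeta^{-\nu}\rceil$, $\ b=\ell+2h$, $\ n=\lceil T/(2b+1)\rceil$, $\ \lambda=\alpha/(2h+2)$ and $K_0=L+\lambda(2R_u)^p$.
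> 2. **Define** the ramp $\varphi_j=\min\{1,\max\{0,(h+\ell-|j|)/\ell\}\}$ for $j\in\mathbb Z$.
> 3. **Start** Algorithm 2 on $\mathcal M$, with horizon $n$ and tolerance $K_1\zeta$.
> 4. **Toss** a coin for each integer time, with heads probability $1/(2b+1)$. A time $\tau\in\mathcal T=\{N+b+1,\dots,T-b\}$ is an *experiment* if its coin is heads and the preceding $2b$ coins are tails. Its *zone* is $[\tau-b,\tau+b]$. The zones are disjoint.
> 5. **For** $t=N+1,\dots,T$, with $(m,P)$ the current state:
>    - Let $\hat z_s$, for $s\le t$, be the projection of $y_s-(\hat Gu)_s$ onto the ball of radius $2W$.
>    - If $t$ is in no zone, set $M^{(t)}=m$. If $t$ is in the zone of $\tau$, set $M^{(t)}=m+\varphi_{t-\tau}\Delta$. Here $\Delta=PU_\tau$, and $U_\tau$ is an independent copy of $U$.
>    - **Play** $u_t=(M^{(t)}\hat z)_t$.
>    - If $t$ ends the zone of $\tau$, **update** Algorithm 2 with the feedback $o/K_0$, where
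>    $$o=c_\tau(v_\tau)+\lambda\max_{\tau-h\le s\le\tau}|(\Delta\hat z)_s|^p.$$

The main guarantee allows an inexact model. It is proved in Appendix A.

**Theorem 1.** *Suppose that $\sum_{i\le H}\|G_i-\hat G_i\|\le\varepsilon\le1$. Run Algorithm 1 with $N=0$ and $\zeta=\max\{T^{-1/(2+\nu)},\varepsilon^{p/(p-1)}\}$. Then it takes polynomial time, and*
$$\mathrm{regret}_T=O\big(T^{(1+\nu)/(2+\nu)}+\varepsilon^{p/(p-1)}T\big).$$

Known dynamics correspond to $\varepsilon=0$. Otherwise, we first estimate the model.

**Corollary 2.** *If $G$ is unknown, a polynomial-time algorithm has regret $O(T^{(1+\bar\nu)/(2+\bar\nu)})$, where $\bar\nu=\max\{\nu,1-2/p\}$. In particular, $\bar\nu=\nu$ whenever $1/p+1/q\ge1$.*

The matching lower bound is proved in Appendix B.

**Theorem 3.** *There is a known, fully observed system with $d_y=2$ and $d_u=1$ for which the following holds. For all $p,q,T$ and every algorithm, there are costs of type $(p,q)$, with $L,\beta,\alpha^{-1}$ at most polylogarithmic in $T$, such that*
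$$\mathrm{regret}_T\ge\frac{T^{(1+\nu)/(2+\nu)}}{5000\,(1+\log_2T)^{3/2}}-1.$$

The rest of this section explains the algorithm informally.

### 3.1 Prerequisites: convex parameterization and sampling

With an exact model, $\hat z$ essentially equals $z$. If $M$ is then held fixed for $h$ steps, the resulting cost is convex in $M$. The plateau of the ramp therefore yields one evaluation of a convex function. Every time in $\mathcal T$ is equally likely to be an experiment, so low regret on the experiments transfers to the whole horizon.

### 3.2 Key idea: slow and symmetric experiments

Suppose that we aim for an average regret of $\zeta$. A convex bandit learner needs about $\zeta^{-2}$ evaluations, which leaves $\ell\approx\zeta^2T$ steps for each. Uniform convexity should allow perturbations of the input of size only $\zeta^{1/p}$. On a ramp of length $\ell$, the system then lags by $\zeta^{1/p}/\ell$.

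Once the first-order terms of the two ramps cancel, the lag costs $(\zeta^{1/p}/\ell)^q$ per step. This is at most $\zeta$ exactly when $\ell\ge\zeta^{-\nu}$. Equating the two expressions for $\ell$ gives $\zeta=T^{-1/(2+\nu)}$.

### 3.3 Additional challenges

*Keeping the perturbations small.* When the costs change over time, low regret does not imply small perturbations. We therefore add a penalty on their size to the feedback. The comparator pays this penalty too, and the midpoint guarantee recovers that payment from (1).

*Model error.* When $\hat G\ne G$, the signal $\hat z$ depends on past inputs, and the cost is no longer convex in $M$. We use a convex surrogate that depends on the current mean $m$. The bandit routine must therefore handle adaptive losses, as well as feedback errors that grow with its own perturbations.

## 4 Analysis

This section treats the memoryless problem that underlies Algorithm 1. Its notation is local, and here $O(\cdot)$ hides only absolute constants.

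### 4.1 Simplified setting: convex bandits with midpoint regret

Let $\mathcal K\subset\mathbb R^d$ be the ball of radius $r$ around the origin. To draw $U$, toss a fair coin and sample uniformly from either the unit sphere or the unit ball. In round $k\le n$ the learner:

1. holds a state $(m_k,P_k)$ such that $m_k+P_ku\in\mathcal K$ for all $|u|\le1$;
2. plays $Y_k=m_k+P_kU_k$, where $U_k$ is a fresh copy of $U$;
3. receives feedback $o_k\in[-1,1]$.

The loss $F_k:\mathcal K\to[-1,1]$ is convex and may depend on everything that precedes $U_k$. Let $\mathbb E_k$ denote expectation given this past. Define the *Jensen gap* $J_k=\mathbb E_kF_k(Y_k)-F_k(m_k)$, which is nonnegative. The *midpoint regret* after $K$ rounds is
$$\mathrm{Mid}_K(x)=\sum_{k\le K}\Big[\mathbb E_kF_k(Y_k)-F_k\Big(\frac{m_k+x}2\Big)\Big].$$

**Assumptions.** For a known tolerance $\zeta_0\ge0$, and with $\theta$ as defined below,
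$$\mathbb E_k|o_k-F_k(Y_k)|\le\theta J_k+\zeta_0.\tag{3}$$

**Algorithm.** The parameters are
$$\sigma=\frac1{40\sqrt d},\qquad\iota=\frac\sigma{240d},\qquad\theta=\frac\iota{32d^{3/2}},\qquad\Lambda=\log(12n^2),$$
$$\Gamma=\frac{4d}{\sigma\iota}\big(3\sqrt{n\Lambda}+\zeta_0n\big),\qquad\eta=\frac\sigma{3200\,\Gamma},\qquad\omega=40\eta\iota\Gamma.$$

A pair $(\mu,B)$ defines the coordinates $w(x)=B^{-1}(x-\mu)$. We call it a *frame* for a density $\varrho$ if $X\sim\varrho$ satisfies
$$|\mathbb Ew(X)|\le\iota,\qquad I\preceq\mathrm{Cov}\,w(X)\preceq4I.$$

> **Algorithm 2: Convex bandits with midpoint regret**
>
> **Set** $\Psi=0$ and repeat the following epoch.
>
> 1. **Compute** a frame $(\mu,B)$ for the density $\varrho\propto e^{-\Psi}$ on $\mathcal K$. Set $\xi=0$, $\hat g=0$ and $\hat Q=0$.
> 2. **While** $|\hat g|+\|\hat Q\|_F<\Gamma$, play a round $k$:
>    - Use the state $m_k=\mu+B\xi$, $P_k=\sigma B$, and receive $o_k$.
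>    - If $U_k$ came from the sphere, set $\hat g_k=\frac{2d}\sigma o_kU_k$ and $\hat Q_k=\frac{2d}\sigma o_kU_kU_k^\top$. Otherwise set $\hat g_k=0$ and $\hat Q_k=-\frac2\sigma o_kI$.
>    - Add $\hat g_k$ to $\hat g$ and $\hat Q_k$ to $\hat Q$.
>    - Replace $\xi$ by the projection of $\xi-\frac{\sigma^2}{2d\sqrt n}\hat g_k$ onto the ball of radius $\sigma$.
> 3. **Update** $\Psi\leftarrow(1-\omega)\Psi+\eta\psi$, where $\psi(x)=\langle\hat g,w(x)\rangle+|\hat Qw(x)|$.

The function $\Psi$ remains convex, so $\varrho$ is log-concave. Frames are computed by sampling (Appendix C). If the computed ellipsoid $\{\mu+Bw:|w|\le1/10\}$ is not contained in $\mathcal K$, we use $(0,rI)$ instead. By Lemma 7(a) below, this never happens for a correct frame.

### 4.2 Midpoint regret bound

**Theorem 4.** *Algorithm 2 takes time polynomial in $d$ and $n$, and it always satisfies*
$$\sum_k\big(|m_{k+1}-m_k|+\|P_{k+1}-P_k\|\big)\le3r\sqrt n.\tag{4}$$
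*Under (3), with probability at least $1-1/n$, for all $K\le n$ and $x\in\mathcal K$,*
$$\mathrm{Mid}_K(x)=O\big(d^{9/2}(\sqrt n+\zeta_0n)\log^{3/2}(2n)\big).$$

The proof rests on three lemmas. Let $f_k(w)=F_k(\mu+Bw)$, and let $\xi_k$ be the value of $\xi$ in round $k$. Let $U'$ be uniform on the unit sphere and $U''$ uniform on the unit ball. Define
$$g_k=\mathbb E\,\nabla f_k(\xi_k+\sigma U''),\qquad Q_k=\mathbb E\big[\nabla f_k(\xi_k+\sigma U'')\,U''^\top\big].$$
The divergence theorem gives
$$g_k=\frac d\sigma\,\mathbb E[f_k(\xi_k+\sigma U')U'],\qquad Q_k=\frac d\sigma\,\mathbb E[f_k(\xi_k+\sigma U')U'U'^\top]-\frac1\sigma\,\mathbb E[f_k(\xi_k+\sigma U'')]\,I.\tag{5}$$
Thus $\hat g_k$ and $\hat Q_k$ would be unbiased if the feedback were exact.

**Lemma 5 (one round).** *We have $Q_k\succeq0$ and $J_k\le2\sigma\operatorname{tr}Q_k$. Moreover, for all $x\in\mathcal K$ and $|e|\le1$,*
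$$2\Big[\mathbb E_kF_k(Y_k)-F_k\Big(\frac{m_k+x}2\Big)\Big]\le\langle g_k,\xi_k\rangle-\langle g_k+Q_ke,\,w(x)\rangle+9\sigma\operatorname{tr}Q_k.$$

**Proof.** We drop the index $k$. The matrix $Q$ is symmetric by (5). For a unit vector $e$, the derivative $\partial_ef$ is nondecreasing along each chord of the ball parallel to $e$. On such a chord, $\langle e,U''\rangle$ is symmetric about zero. Hence $e^\top Qe\ge0$.

Let $Z=\xi+\sigma U''$ and $a=\sigma\operatorname{tr}Q=\mathbb E\langle\nabla f(Z),Z-\xi\rangle$. Convexity gives $0\le\mathbb Ef(Z)-f(\xi)\le a$. Taking the trace in (5) gives $\mathbb Ef(\xi+\sigma U')-\mathbb Ef(Z)=a/d$. Together these show that $J\le2a$.

Next, let $\delta=f(\xi)-f(Z)+\langle\nabla f(Z),Z-\xi\rangle$. Then $\delta\ge0$ and $\mathbb E\delta\le a$. The tangent inequality at $Z$ reads
$$f(w')\ge f(\xi)-\delta+\langle\nabla f(Z),w'-\xi\rangle.$$
Multiply it by the weight $1+\langle e,U''\rangle$, which lies in $[0,2]$ and has mean one. Taking expectations,
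$$f(w')\ge f(\xi)-2a+\langle g+Qe,w'-\xi\rangle.$$
Set $w'=(\xi+w(x))/2$, and use $J\le2a$ and $\langle Qe,\xi\rangle\le a$. ∎

For an initial segment of an epoch, write $g,Q,\hat g,\hat Q$ for the sums over its rounds. Each round increases $|\hat g|+\|\hat Q\|_F$ by at most $4d/\sigma\le\Gamma/\sqrt n$. So this quantity never exceeds $2\Gamma$, and at most $\sqrt n$ epochs are completed.

**Lemma 6 (estimation).** *With probability at least $1-1/(2n)$, every initial segment of every epoch satisfies*
$$\max\Big\{|\hat g-g|,\ \|\hat Q-Q\|_F,\ \Big|\sum_k\langle\hat g_k-g_k,\xi_k\rangle\Big|\Big\}\le\iota\Gamma.$$

**Proof.** Call the maximum $\mathcal E$, and split each error into a martingale and a bias. A Hilbert-space martingale with $n$ increments bounded by $a$ stays below $a\sqrt{2n\Lambda}$, except with probability $2e^{-\Lambda}$ [19, Theorem 3.5]. Apply this with $a=4d/\sigma$ to the three martingales, from each of the $n$ possible starting rounds.

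By (3) and Lemma 5, each bias is at most $\frac{2d}\sigma(2\theta\sigma\operatorname{tr}Q+\zeta_0n)$. Since $\operatorname{tr}Q\le\sqrt d\,(2\Gamma+\mathcal E)$, we obtain
$$\mathcal E\le\frac{\iota\Gamma}2+\frac\iota8(2\Gamma+\mathcal E).$$
Rearranging proves the claim. ∎

The third lemma collects the facts that we need about log-concave densities. Its proof is in Appendix C.

**Lemma 7.** *Let $(\mu,B)$ be a frame for $\varrho\propto e^{-\Psi}$, let $X\sim\varrho$, and let $V=\Psi-\min_{\mathcal K}\Psi$. Suppose that $|\hat g|+\|\hat Q\|_F\le2\Gamma$. Then:*

- *(a) $\mathcal K$ contains every $x$ with $|w(x)|\le1/10$;*
- *(b) $|w(x)|\le1+16(d+V(x))$ for all $x\in\mathcal K$;*
- *(c) $\mathbb E\psi(X)\ge\|\hat Q\|_F/4-2\iota\Gamma$;*
- *(d) $\log\mathbb Ee^{\omega V(X)-\eta\psi(X)}\le-\eta\,\mathbb E\psi(X)+2\omega d+1600\eta^2\Gamma^2$.*

**Proof of Theorem 4.** We always have $\|B\|\le10r$. Hence a gradient step moves $m_k$ by at most $r/(4\sqrt n)$, and a change of epoch moves the state by at most $5r/2$. This proves (4).

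Now suppose that the event of Lemma 6 holds and that all frames are correct. By Appendix C, this has probability at least $1-1/n$. Consider one epoch, possibly cut off at round $K$, and let $\mathcal R(x)$ be its contribution to $\mathrm{Mid}_K(x)$. Write $w=w(x)$.

Sum Lemma 5 over the epoch, with $e$ chosen so that $\langle e,Qw\rangle=|Qw|$. The regret bound of online gradient descent [25] gives
$$\sum_k\langle\hat g_k,\xi_k\rangle\le-\sigma|\hat g|+2d\sqrt n\le-\sigma|\hat g|+\iota\Gamma.$$
Using Lemma 6 and $9\sigma\sqrt d=9/40$, we get
$$2\mathcal R(x)\le-\psi(x)-\sigma|\hat g|+\tfrac9{40}\|\hat Q\|_F+\iota\Gamma(3+2|w|).$$
Parts (b) and (c) of Lemma 7 turn this into
$$2\mathcal R(x)\le\mathbb E\psi(X)-\psi(x)+40\iota\Gamma\,(d+V(x))-\sigma\big(|\hat g|+\|\hat Q\|_F\big).$$

Let $\varrho^+\propto\varrho\,e^{\omega V-\eta\psi}$ be the updated density. If the epoch is unfinished, this update is made only in the analysis. Multiply the last display by $\eta$ and apply part (d). Since $3\omega d+1600\eta^2\Gamma^2=\eta\sigma\Gamma$,
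$$2\eta\mathcal R(x)\le\log\frac{\varrho^+(x)}{\varrho(x)}+\eta\sigma\big(\Gamma-|\hat g|-\|\hat Q\|_F\big).$$
The last term is nonpositive for a completed epoch. Summing over epochs, and writing $\varrho^+$ for the last density,
$$2\eta\,\mathrm{Mid}_K(x)\le\log\big(\mathrm{vol}(\mathcal K)\,\varrho^+(x)\big)+\eta\sigma\Gamma\qquad\text{for all }x\in\mathcal K.\tag{6}$$

The function $\mathrm{Mid}_K$ is concave and bounded by $2n$ in absolute value. It is therefore at least $\mathrm{Mid}_K(x)-4$ on the set $x+(\mathcal K-x)/n$, whose volume is $n^{-d}\mathrm{vol}(\mathcal K)$. Exponentiating (6) and integrating over this set gives
$$\mathrm{Mid}_K(x)\le\frac{d\log n}{2\eta}+\frac{\sigma\Gamma}2+4.$$
Substituting the parameters completes the proof. ∎

## A Proofs of Theorem 1 and Corollary 2

We prove a slightly more general statement. If Algorithm 1 starts after $N$ arbitrary inputs of norm at most $R_u$, its regret is $O(N+\zeta T)$. Throughout, we condition on those $N$ steps and on $\hat G$.

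### A.1 Preliminaries

**Normalization.** Since $\varepsilon$ is only an upper bound on the model error, we may increase it to $\varepsilon=\zeta^{1-1/p}$. Then $1/T\le\varepsilon^2\le\zeta$.

The projection in the definition of $\hat z$ ensures that $|u_t|\le R_u$ and $|v_t|\le D$ always hold. We may assume that $2\varepsilon R_u\le W$, because otherwise $1/\zeta=O(1)$ and the claim is trivial. Under this assumption the projection is never active. All points at which we evaluate $c_t$ below lie in the ball of radius $D$.

Let $0\le x=O(1)$, and let $a\in(0,1]$ satisfy $1/a=O(1)$. The weighted AM–GM inequality gives
$$\varepsilon x+\varepsilon^2\le a\,x^p+O(\zeta),\qquad(x/\ell)^q\le\ell_0^{-1}\zeta^{1-q/p}x^q\le\ell_0^{-1}x^p+O(\zeta).\tag{7}$$
For $p=\infty$, both bounds follow directly from $\varepsilon=\zeta$ and $x=O(1)$.

**Surrogate costs.** Let $E=(0,G_1-\hat G_1,\dots,G_H-\hat G_H)$. Define the filter $\bar G$ by $(\bar Gu)_t=(\sum_{i\le H}G_iu_{t-i},\,u_t)$, and let $\bar z_t=(z_t,0)$. Then
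$$\hat z_t=z_t+(Eu)_t+O(\varepsilon^2),\qquad v_t=\bar z_t+(\bar Gu)_t+O(\varepsilon^2).\tag{8}$$
For $m,M\in\mathcal M$, define
$$z^m=z+Emz,\qquad\|\Delta\|_{t,m}=\max_{t-h\le s\le t}|(\Delta z^m)_s|,$$
$$f_t(M;m)=c_t\big(\bar z_t+(\bar GMz^m)_t\big),\qquad F_t(M;m)=f_t(M;m)+\lambda\|M-m\|_{t,m}^p.$$
Both $f_t$ and $F_t$ are convex in $M$, and $|F_t|\le K_0$. The surrogate cost at position $j$ of a ramp is
$$C_t(j;m,\Delta)=c_t\Big(\bar z_t+\sum_{i=0}^H\bar G_i\big((m+\varphi_{j-i}\Delta)z^m\big)_{t-i}\Big).$$

In the next two lemmas, the hidden constants do not depend on $\ell_0$ or $K_1$.

**Lemma 8 (surrogates).** *Let $m,m+\Delta\in\mathcal M$ and $t-h>N$. Suppose that $\|M^{(t-i)}-m-\varphi_{j-i}\Delta\|_F\le\delta$ for $0\le i\le h$. Then*
$$|c_t(v_t)-C_t(j;m,\Delta)|=O\big(\delta+\varepsilon\|\Delta\|_{t,m}+\varepsilon^2\big).$$

**Proof.** Write $x=\|\Delta\|_{t,m}$. At all times, both $\hat z$ and $z^m$ equal $z+O(\varepsilon)$. Hence $u_s=(mz)_s+O(\delta+x+\varepsilon)$ for $s\in[t-5H,t]$.

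Substituting this into (8) gives $\hat z_s=z^m_s+O(\delta+\varepsilon x+\varepsilon^2)$ for $s\in[t-4H,t]$. Therefore, for $0\le i\le H$,
$$u_{t-i}=\big((m+\varphi_{j-i}\Delta)z^m\big)_{t-i}+O(\delta+\varepsilon x+\varepsilon^2).$$
The claim follows from (8) and the Lipschitz property of $c_t$. ∎

**Lemma 9 (the ramps cancel).** *For every state $(m,P)$, with $\Delta=PU$,*
$$\frac1{2b+1}\sum_{|j|\le b}\mathbb E_UC_t(j;m,\Delta)\le\mathbb E_Uf_t(m+\Delta;m)+O\big(\mathbb E_U(\|\Delta\|_{t,m}/\ell)^q\big).$$

**Proof.** Fix $\Delta$, let $x=\|\Delta\|_{t,m}$, and let $v(r)=\bar z_t+(\bar G(m+r\Delta)z^m)_t$. The argument of $c_t$ in $C_t(j;m,\Delta)$ is $v(\varphi_j)+e_j$, where
$$e_j=\sum_{i=0}^H(\varphi_{j-i}-\varphi_j)\,\bar G_i(\Delta z^m)_{t-i}.$$
We have $|e_j|=O(x/\ell)$, and $e_j=0$ for $|j|>b$. Convexity and (2) give
$$C_t(j;m,\Delta)\le c_t(v(\varphi_j))+\langle\nabla c_t(v(\varphi_j)),e_j\rangle+\beta|e_j|^q.\tag{9}$$

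Consider the sum of the linear terms over $j\in\mathbb Z$. Since $\sum_je_j=0$, we may replace the gradient by $g_j=\nabla c_t(v(\varphi_j))-\nabla c_t(v(0))$. By (2), $|g_j|=O(x^{q-1})$. Both $g_j$ and $\varphi_j$ are even in $j$, so for each $i\le H$,
$$\sum_j(\varphi_{j-i}-\varphi_j)\,g_j=\frac12\sum_j(\varphi_{j-i}+\varphi_{j+i}-2\varphi_j)\,g_j.$$
The second difference is at most $2H/\ell$ in absolute value. It vanishes unless $j$ is within $H$ of one of the four corners of the ramp. The linear terms therefore sum to $O(x^q/\ell)$. Since $q\le2$, this is $O(\ell\,(x/\ell)^q)$.

Finally, the function $r\mapsto\mathbb E_Uc_t(v(r))$ is convex. By Jensen's inequality, its value at $1$ is at least its value at $0$. Hence on $[0,1]$ it is at most its value at $1$, which is $\mathbb E_Uf_t(m+\Delta;m)$. Averaging (9) over $j$ and $U$ proves the lemma. ∎

**The schedule.** Let $\chi_t$ indicate that $t$ is an experiment. For $t\in\mathcal T$, its mean $\rho$ does not depend on $t$, and $1/e\le\rho\,(2b+1)\le1$. There are at most $n$ experiments.

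Let $S_t=(m_t,P_t)$ be the state of Algorithm 2 after it has processed all experiments $\tau\le t-2b-1$. An experiment at time $t$ uses the state $S_t$. The mean in force at an arbitrary time $t$ is $m_{t+b}$. We use two properties of these states.

*Independence.* The feedback of an experiment $\tau$ depends only on the play up to time $\tau$, and every later zone begins after $\tau+b$. So $S_t$ depends on the coins and on the variables $U_s$ only through times $s\le t-2b-1$. The indicator $\chi_t$ depends only on the coins in $[t-2b,t]$. Hence $\chi_t$, $U_t$ and $S_t$ are independent.

*Shifting.* By (4), for every $j$,
$$\sum_t\big(\|m_{t+j}-m_t\|_F+\|P_{t+j}-P_t\|\big)=O(|j|\sqrt n).\tag{10}$$
All the surrogate quantities above are $O(1)$-Lipschitz in the state. Replacing $S_{t+j}$ by $S_t$ in a sum over $t$ therefore changes the sum by $O(|j|\sqrt n)$.

### A.2 Regret decomposition

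Define the corrected comparator $\hat M=M^\star-M^\star EM^\star$. It has memory at most $3H$, and $\|\hat M\|_F\le R+\varepsilon R^2\sqrt H\le2R$. Thus $\hat M\in\mathcal M$. Let
$$\bar F_t=\mathbb E_UF_t(m_t+P_tU;m_t),\qquad F_t^{\rm mid}=F_t\Big(\frac{m_t+\hat M}2;m_t\Big).$$
The steps outside $\mathcal T$ contribute $O(N+b)$ to the regret. The remaining steps contribute $R_1+R_2+R_3$, where
$$\begin{aligned}
R_1&=\mathbb E\sum_{t\in\mathcal T}\big[c_t(v_t)-\bar F_t\big]&&\text{(transients)},\\
R_2&=2\,\mathbb E\sum_{t\in\mathcal T}\big[\bar F_t-F_t^{\rm mid}\big]&&\text{(midpoint regret)},\\
R_3&=\mathbb E\sum_{t\in\mathcal T}\big[2F_t^{\rm mid}-\bar F_t-c_t(v_t^\star)\big]&&\text{(comparator)}.
\end{aligned}$$

**Lemma 10 (transients).** *For a sufficiently large constant $\ell_0$, we have $R_1\le O(\zeta T+b\sqrt n)$.*

**Proof.** At a cost of $O(b)$, we may restrict to times $t$ with $[t-b,t+b]\subset\mathcal T$. Let $\delta_t$ be the total movement of the mean in force during $[t-h,t]$. By (4), $\sum_t\delta_t=O(\sqrt n)$.

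The ramp is zero on the last $h+1$ steps of a zone. Hence the policies in $[t-h,t]$ are perturbed only by the experiment whose zone contains $t$, if there is one. For a constant $K$, define
$$\Xi_t(j;(m,P),U)=C_t(j;m,PU)-f_t(m;m)+K\varepsilon\|PU\|_{t,m}.$$
Apply Lemma 8, with $\Delta=0$ when $t$ is in no zone. For a suitable $K$, it gives
$$c_t(v_t)\le f_t(m_{t+b};m_{t+b})+\sum_{|j|\le b}\chi_{t-j}\,\Xi_t(j;S_{t-j},U_{t-j})+O(\delta_t+\varepsilon^2).$$

Sum over $t$ and take expectations. Independence replaces each $\chi_{t-j}$ by $\rho$. Shifting then replaces every state by $S_t$, at a total cost of $O(b\sqrt n)$.

Write $x=\|P_tU\|_{t,m_t}$. By Lemma 9, the resulting term $\rho\sum_j\mathbb E_U\Xi_t(j;S_t,U)$ is at most
$$\rho\,(2b+1)\,\Big(\mathbb E_Uf_t(m_t+P_tU;m_t)-f_t(m_t;m_t)+K'\,\mathbb E_U\big[(x/\ell)^q+\varepsilon x\big]\Big),$$
where the constant $K'\ge1$ does not depend on $\ell_0$. The expression in large parentheses is nonnegative, so we may drop the factor $\rho\,(2b+1)\le1$.

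Choose $\ell_0=2K'/\lambda$. Then (7) gives $K'[(x/\ell)^q+\varepsilon x]\le\lambda x^p+O(\zeta)$. After adding back $f_t(m_t;m_t)$, the bound for step $t$ becomes $\bar F_t+O(\zeta)$. ∎

**Lemma 11 (midpoint regret).** *For a sufficiently large constant $K_1$, we have $R_2\le O(b\sqrt n+\zeta bn)$.*

**Proof.** Condition on all the coins. Consider an experiment $\tau$ with state $(m,P)$ and perturbation $\Delta$, and let $x=\|\Delta\|_{\tau,m}$. The policy equals $m+\Delta$ throughout $[\tau-h,\tau]$. So Lemma 8 gives
$$c_\tau(v_\tau)=f_\tau(m+\Delta;m)+O(\varepsilon x+\varepsilon^2).$$
The maximum in the definition of $o$ equals $x+O(\varepsilon)$. Since $p\ge2$ and $x=O(1)$, its $p$-th power equals $x^p+O(\varepsilon x+\varepsilon^2)$. By (7), for a suitable constant $K_1$,
$$|o-F_\tau(m+\Delta;m)|\le\theta\lambda x^p+K_0K_1\zeta.$$
The Jensen gap of $F_\tau(\cdot\,;m)$ is at least $\lambda\,\mathbb E_Ux^p$. Thus (3) holds for the losses $F_\tau(\cdot\,;m_\tau)/K_0$, with tolerance $K_1\zeta$.

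Apply Theorem 4 with the comparator $\hat M$. Its failure event contributes $O(1)$ in expectation, so
$$\mathbb E\sum_{t\in\mathcal T}\chi_t\big(\bar F_t-F_t^{\rm mid}\big)\le O(\sqrt n+\zeta n).$$
By independence, the left side equals $\rho R_2/2$. Finally, $1/\rho=O(b)$. ∎

**Lemma 12 (comparator).** *We have $R_3\le O(\zeta T+\sqrt n)$.*

**Proof.** Fix $t$ and write $m=m_t$. Let $a_s(m)=|((\hat M-m)z^m)_s|$ and $x=\|\hat M-m\|_{t,m}$. Expanding to first order in $E$,
$$\hat Mz^m=M^\star z+M^\star E(m-\hat M)z^m+O(\varepsilon^2).$$
The filter $\bar GM^\star E$ has memory at most $h$. Consequently,
$$f_t(\hat M;m)\le c_t(v_t^\star)+O(\varepsilon x+\varepsilon^2)\le c_t(v_t^\star)+2^{1-p}\lambda x^p+O(\zeta),$$
where the second inequality uses (7).

The input coordinates of the arguments of $f_t(m;m)$ and $f_t(\hat M;m)$ are at distance $a_t(m)$. Applying (1) from their midpoint to both ends gives
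$$2F_t^{\rm mid}\le f_t(m;m)+f_t(\hat M;m)-2^{1-p}\alpha\,a_t(m)^p+2^{1-p}\lambda x^p.$$
We also have $f_t(m;m)\le\bar F_t$ and $x^p\le\sum_{i=0}^ha_{t-i}(m)^p$. Combining these bounds,
$$R_3\le2^{1-p}\,\mathbb E\sum_{t\in\mathcal T}\Big[2\lambda\sum_{i=0}^ha_{t-i}(m_t)^p-\alpha\,a_t(m_t)^p\Big]+O(\zeta T).$$
For each $i\le h$, reindexing and (10) show that $\sum_ta_{t-i}(m_t)^p=\sum_ta_t(m_t)^p+O(\sqrt n)$. Since $2\lambda(h+1)=\alpha$, the main terms cancel. ∎

**Proof of Theorem 1.** Lemmas 10–12 give
$$\mathrm{regret}_T\le O(N+\zeta T+b\sqrt n+\zeta bn)=O(N+\zeta T+b+\sqrt{bT}).$$
Since $\zeta^{2+\nu}\ge1/T$, we have $b=O(\zeta^{-\nu})=O(\zeta^2T)$. The regret is therefore $O(N+\zeta T)$. The running time follows from Theorem 4. ∎

### A.3 Unknown dynamics

**Proof of Corollary 2.** We identify the system with random inputs, as in [13]. Play independent uniform sign vectors for $N_0+H$ steps, and set
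$$\hat G_i=\frac1{N_0}\sum_{t=1}^{N_0}y_{t+i}u_t^\top,\qquad1\le i\le H.$$
Since $z$ is fixed in advance, $\mathbb E\hat G_i=G_i$. Since $\|G\|_1=O(1)$, changing one input changes each entry of $\hat G_i$ by $O(1/N_0)$. By McDiarmid's inequality, the model error is at most $\varepsilon=O(N_0^{-1/2})$ with probability at least $1-1/T$. The failure event contributes $O(1)$ to the regret.

Take $N_0=\lceil T^{(2-2/p)/(3-2/p)}\rceil$. If $\varepsilon>1$, then $T=O(1)$ and there is nothing to prove. Otherwise, run Algorithm 1 with $N=N_0+H$. We have $\varepsilon^{p/(p-1)}T=O(N_0)$, so the regret is $O(N_0+T^{(1+\nu)/(2+\nu)})$. This is the stated bound. ∎

## B Proof of Theorem 3

**The instance.** Let $y_t=(u_{t-1},1)$, with $u_0=0$. This is the fully observed system with $A=0$, $B=(1,0)^\top$, and constant disturbance and initial state $(0,1)^\top$. The benchmark contains every constant input in $[-1,1]$. Set
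$$k=\lfloor\log_2T\rfloor+1,\qquad a=(10^5k^3T)^{-1/(2+\nu)},\qquad r=a^{1/p},\qquad\ell=a^{-\nu}.$$

Let $t^-$ be obtained from $t$ by clearing its lowest nonzero binary digit. Following [7], let $X_0=0$ and $X_t=X_{t^-}+Z_t$, where the $Z_t$ are independent $\mathcal N(0,1/(16k^2))$ variables. Each $X_t$ is a sum of at most $k$ of them, so
$$\Pr\big(\max_t|X_t|>1\big)\le2Te^{-8k}\le0.002.$$
Let $\bar X_t$ be $X_t$ clipped to $[-1,1]$. Draw a uniform sign $\varsigma$, and define
$$\phi_\varsigma(u)=|u|^p+a\big[(u/r)^2-\varsigma\sin(u/r)\big],$$
$$c_t(y,u)=\bar X_t+\phi_\varsigma(u)+|u-y_{(1)}|^q+(u-y_{(1)})^2+y_{(2)}^2.$$

The function $a[(u/r)^2-\varsigma\sin(u/r)]$ has second derivative in $[0,3]$, because $a\le r^2$. On the ball of radius $D$, the terms $|u|^p+(u-y_{(1)})^2+y_{(2)}^2$ supply (1), and every term satisfies (2). The resulting $L,\beta,\alpha^{-1}$ are polynomial in $D$ and do not depend on $a$. With $H$ logarithmic in $T$, they are polylogarithmic in $T$.

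**Reduction to a movement budget.** We have $\phi_\varsigma(\varsigma r/4)\le a(1/8-\sin(1/4))\le-a/9$. Write $s_t=\sin(u_t/r)$. Against the constant input $\varsigma r/4$, the realized regret is at least
$$\frac{aT}9-1-\varsigma a\sum_ts_t+\sum_t|u_t-u_{t-1}|^q.\tag{11}$$

Modify the learner as follows. Once its next move would make the last sum in (11) exceed $2aT$, it repeats its previous input forever. Let $s'_t$ denote the sines of the modified learner. If the modification takes effect, then (11) is at least $aT/9-1+aT$. So in either case, the realized regret of the original learner is at least
$$\frac{aT}9-1-\varsigma a\sum_ts'_t.$$
Let $\mathrm{TV}$ be the total variation distance between the laws of the modified learner's inputs under the two signs. Averaging over $\varsigma$ and the walk gives
$$\mathbb E\,\mathrm{regret}_T\ge aT\Big(\frac19-\mathrm{TV}\Big)-1.\tag{12}$$
From now on we consider only the modified learner and drop the primes.

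**Information bound.** Fix the learner's random seed, and first suppose that the walk is not clipped. After subtracting known terms, the learner observes $O_t=X_t-\varsigma as_t$. With $O_0=s_0=0$, we have
$$O_t-O_{t^-}=Z_t-\varsigma a(s_t-s_{t^-}).$$
The chain rule shows that the divergence between the two signs is
$$\mathrm{KL}=32k^2a^2\;\mathbb E_{\varsigma=1}\sum_t(s_t-s_{t^-})^2.$$

At most $T/\ell$ times satisfy $t-t^->\ell$. They contribute at most $4T/\ell$ to the sum. For the other times, Hölder's inequality gives
$$(s_t-s_{t^-})^2\le2\,\frac{|u_t-u_{t^-}|^q}{r^q}\le\frac{2\ell^{q-1}}{r^q}\sum_{t^-<i\le t}|u_i-u_{i-1}|^q.$$
The intervals $(t^-,t]$ have at most $k$ different lengths, and those of equal length are disjoint. By the movement budget, these times contribute at most $4k\ell^{q-1}aT/r^q$. This equals $4kT/\ell$, because $\ell^q=r^q/a$. Hence
$$\mathrm{KL}\le256\,k^3a^{2+\nu}T=0.00256.$$

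Pinsker's inequality bounds the total variation distance by $0.036$, and clipping adds at most $0.004$. By (12), the average regret is at least $aT/15-1$. Some fixed realization of the sign and the walk attains this average. Since $a\ge T^{-1/(2+\nu)}/(317k^{3/2})$, the theorem follows. ∎

## C Technical Lemmas and Proofs

Linear images of log-concave distributions are log-concave. We use three further results of Lovász and Vempala [18].

- **(F1)** A log-concave real variable with standard deviation $s$ has density at most $1/s$. Consequently, its absolute value has mean at least $s/4$.
- **(F2)** A log-concave vector $Z$ with $\mathbb E|Z|^2\le s^2$ satisfies $\Pr(|Z|>ts)\le e^{1-t}$.
- **(F3)** Suppose that $\Psi$ is convex on a ball in $\mathbb R^d$ and $\max\Psi-\min\Psi\le a$. One can sample within total variation $\delta$ of the density proportional to $e^{-\Psi}$, using $\mathrm{poly}(d,a,1/\delta)$ operations and evaluations of $\Psi$.

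### C.1 Proof of Lemma 7

Write $Z=w(X)$ and $Z^\circ=Z-\mathbb EZ$.

(a) For every unit vector $e$, (F1) gives $\mathbb E\max\{\langle e,Z^\circ\rangle,0\}\ge1/8$. So the support function of the convex set $w(\mathcal K)$ is at least $1/8-\iota\ge1/10$ in every direction.

(b) Write $w(x)-\mathbb EZ=se$, with $s\ge0$ and $|e|=1$. By Chebyshev's inequality, the set
$$\mathcal A=\{x'\in\mathcal K:\langle e,w(x')-\mathbb EZ\rangle\ge-4\}$$
has probability at least $3/4$. Let $a=1/(2d+2V(x))$. Since $V$ is convex and nonnegative, the set $(1-a)\mathcal A+ax$ has probability at least
$$\tfrac34(1-a)^de^{-aV(x)}\ge\tfrac38.$$
When $X$ lies in this set, $\langle e,Z^\circ\rangle\ge as-4$. Chebyshev's inequality then forces $as-4<4$. Thus $s<16(d+V(x))$.

(c) Let $\hat q_i$ be the rows of $\hat Q$. The Cauchy–Schwarz inequality gives
$$\|\hat Q\|_F\,|\hat QZ|\ge\sum_i|\hat q_i|\,|\langle\hat q_i,Z\rangle|.$$
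Taking expectations and using (F1), we get $\mathbb E|\hat QZ|\ge\|\hat Q\|_F/4$. Also, $|\langle\hat g,\mathbb EZ\rangle|\le2\iota\Gamma$.

(d) By the Cauchy–Schwarz inequality, the left side is at most
$$\tfrac12\log\mathbb Ee^{2\omega V(X)}+\tfrac12\log\mathbb Ee^{-2\eta\psi(X)}.$$
Contracting $\mathcal K$ toward a minimizer of $V$ shows that $\int_{\mathcal K}e^{-V}\ge a^d\int_{\mathcal K}e^{-aV}$ for $0<a\le1$. With $a=1-2\omega$, the first term is at most $2\omega d$.

For the second term, let $\Upsilon=\psi(X)-\psi(\mathbb EX)$. Then $|\Upsilon|$ is at most $\sqrt2$ times the norm of the log-concave vector $(\langle\hat g,Z^\circ\rangle,\hat QZ^\circ)$. The second moment of this vector is at most $16\Gamma^2$. By (F2), $\Pr(|\Upsilon|>6\Gamma t)\le e^{1-t}$. Since $12\eta\Gamma\le1/2$, integrating the tail gives
$$\mathbb E\big[\Upsilon^2e^{2\eta|\Upsilon|}\big]\le36\Gamma^2\,e\int_0^\infty t^2e^{-t/2}\,dt\le1600\Gamma^2.$$
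The inequality $e^x\le1+x+x^2e^{|x|}/2$ now bounds the second term by $-\eta\,\mathbb E\psi(X)+1600\eta^2\Gamma^2$. ∎

### C.2 Computing the frames

Suppose that the earlier frames were correct and that the bounds of Lemma 6 have held so far. Then (6) holds at the start of the current epoch. It gives $\mathrm{vol}(\mathcal K)\,\varrho\ge e^{-5n}$ on all of $\mathcal K$.

Integrate $\varrho$ over the half-size copy of $\mathcal K$ around a maximizer of $\varrho$. By log-concavity, this gives $\mathrm{vol}(\mathcal K)\max\varrho\le4^de^{5n}$. Hence $\max\Psi-\min\Psi\le10n+2d$. The function $\Psi$ is an explicit sum of at most $\sqrt n$ terms, so (F3) provides a polynomial-time sampler.

By (F2), the standardized fourth moments of $\varrho$ are bounded. By Chebyshev's inequality, $\mathrm{poly}(d,n)$ samples therefore give an empirical mean $\hat\mu$ and covariance $\hat\Sigma$ such that $(\hat\mu,(\hat\Sigma/2)^{1/2})$ is a frame, except with probability $1/(4n^2)$. At most $2n$ frames are computed, so the total failure probability is at most $1/(2n)$. If the sampler exceeds its polynomial time bound, we stop it and use the default pair $(0,rI)$. The running time is thus polynomial on every outcome. ∎
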